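\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Width Dependence of the Bayesian Free Energy of Deep ReLU Neural Networks with Unbounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redundant units of a ReLU network can often be switched off by an open set of parameters. Nagayasu and Watanabe used this fact to bound the coefficient $\lambda$ of $\log n$ in the Bayesian free energy independently of the depth and the widths of the learning machine. There is one exception: for general inputs their bound grows with the width $H_2$ of the first hidden layer, with slope $H_3^*/2$, where $H_3^*$ is the width of the next layer in the data-generating network.

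In this paper, we prove that this growth occurs and determine its rate. If the inputs in $\RR^d$ have two-sided tails of index $\alpha>2$ and the Jacobian of the target has rank at least $k$, then $\lambda\ge\min\{k/2,d/3,d/\alpha\}H_2$, whatever the depth and the other widths. An upper bound of the same form holds with $H_3^*$ in place of $k$. The best slope valid for all inputs of finite variance is exactly $\min\{H_3^*/2,d/3\}$, and in high dimension $H_3^*/2$ is attained even with a single output. For nowhere flat targets and inputs with bounded marginal densities, we also give a necessary and sufficient condition for $\lambda$ to be bounded over all architectures.
\end{abstract}

\section{Introduction}

Neural networks are usually made much larger than their targets require. In Bayesian learning, the price of the excess is measured by the free energy $F_n$ of a sample of size $n$. For a regular model, the average free energy exceeds the entropy term by about $\lambda\log n$, where $\lambda$ is half the number of parameters \cite{Schwarz}. For a singular analytic model, the learning coefficient $\lambda$ is a real log canonical threshold \cite{Watanabe}. It has been computed for reduced rank regression \cite{AW} and studied for three-layer networks with analytic or ReLU activations \cite{Kurumadani,Aoyagi}.

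Deep ReLU networks were treated by Nagayasu and Watanabe \cite{NW}. Let $H_1=d,H_2,\dots,H_N$ be the widths of the learning machine, and let $H_1^*,\dots,H_{N^*}^*$ be those of the data-generating network. They proved that
\begin{equation}\label{eq:NW}
\lambda\le\lambda_0+\frac{H_3^*}{2}(H_2-H_2^*),\qquad
\lambda_0=\frac12\sum_{l=2}^{N^*}H_l^*(H_{l-1}^*+1),
\end{equation}
and that $\lambda\le\lambda_0$ if the inputs are bounded or nonnegative. The first hidden layer is exceptional because its inputs may have any sign and any size, so that its units cannot simply be switched off. Their theorem leaves open whether the term in $H_2$ belongs to the model or only to the proof.

The width-free bound has since been extended to convolutional networks with bounded inputs \cite{NWcnn} and used in PAC-Bayes inequalities \cite{WY}. G\l uch and Urbanke \cite{GU} bounded the corresponding prior mass exponent from both sides, within a factor of five, for one hidden layer and inputs in $[0,1]$. Their bounds do not depend on the width. We know of no published lower bound for deep ReLU networks that grows with the width.

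In this paper, we show how far \eqref{eq:NW} can be improved. For inputs with tails of index $\alpha>2$, such as Student distributions, and for targets whose Jacobian has sufficient rank, we prove
\[
\lambda=\min\Bigl\{\frac{H_3^*}{2},\ \frac d3,\ \frac d\alpha\Bigr\}H_2+O(1),
\]
where the remainder is bounded in terms of the data-generating network alone. For every input distribution of finite variance, the slope $H_3^*/2$ can be lowered to $\min\{H_3^*/2,d/3\}$, and no smaller slope is possible. Under mild assumptions, we also replace the condition that the inputs be bounded or nonnegative by one that is both necessary and sufficient.

The upper bounds modify the construction of \cite{NW}. The lower bounds need a different method, because later layers may cancel or hide the kinks made by the first layer, and we have no description of the set of optimal parameters. We test the network at one random point for each unit of the first hidden layer, chosen at a scale adapted to that unit. These tests give independent linear constraints on the next weight matrix, whatever the later layers do.

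The rest of the paper is arranged as follows. Section 2 recalls the Bayesian framework, and Section 3 defines the model and states the results. Section 4 proves the lemmas, and Section 5 deduces the theorems. Sections 6 and 7 contain the discussion and the conclusion.

\section{Framework of Bayesian Learning}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent, where $X_i\in\RR^d$ has distribution $q$ and $Y_i$ is $f^*(X_i)$ plus an independent standard Gaussian vector. As in the proof of \cite{NW}, we always assume $\EE|X_i|^2<\infty$. The model $p(y|x,\theta)$ is Gaussian with mean $f_\theta(x)$ and identity covariance, and $q(y|x)$ denotes the true conditional density.

The prior density $\varphi$ is bounded, continuous and positive, and all its moments are finite. A Gaussian prior is an example. Our lower bounds use only boundedness and the moments, so they also cover bounded densities with compact support.

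The free energy and the likelihood ratio are
\[
F_n=-\log\int\prod_{i=1}^n p(Y_i|X_i,\theta)\,\varphi(\theta)d\theta,\qquad
L_n(\theta)=\prod_{i=1}^n\frac{p(Y_i|X_i,\theta)}{q(Y_i|X_i)}.
\]
With the entropy $S=-\EE[\log q(Y_1|X_1)]$, we have
\begin{equation}\label{eq:F}
\EE[F_n]-nS=\EE\Bigl[-\log\int L_n(\theta)\varphi(\theta)d\theta\Bigr]\ge0.
\end{equation}
We do not assume an asymptotic expansion, and define
\[
\underline\lambda=\liminf_{n\to\infty}\frac{\EE[F_n]-nS}{\log n},\qquad
\lambda=\limsup_{n\to\infty}\frac{\EE[F_n]-nS}{\log n}.
\]
The generalization error $G_n$ is the Kullback--Leibler divergence from the true distribution to the predictive distribution. It satisfies $\EE[G_n]=\EE[F_{n+1}]-\EE[F_n]-S$ \cite{Watanabe}.

\section{Deep ReLU Neural Network}

\subsection{Learning machine and data-generating network}

The learning machine has $N\ge3$ fully connected layers,
\[
f^{(1)}(x)=x,\qquad f^{(l)}(x)=\sigma\bigl(w^{(l)}f^{(l-1)}(x)+b^{(l)}\bigr)\in\RR^{H_l},\qquad f_\theta=f^{(N)},
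\]
where $\sigma(t)=\max\{t,0\}$ acts on each coordinate. The target $f^*$ is a network of the same form with $N^*$ layers and widths $H_l^*$. Everything below also holds if $\sigma$ is omitted from the output layer of both networks.

We take the overparametrization conditions of \cite{NW}: $N\ge N^*$, $H_N=H^*_{N^*}$, and
\[
H_l\ge H_l^*\quad(2\le l<N^*),\qquad H_l\ge H^*_{N^*-1}\quad(N^*\le l<N).
\]
We also assume $N^*\ge4$ or $N=N^*=3$, so that the third layers of the two networks correspond. These conditions are used only for upper bounds.

\subsection{Conditions on the input distribution}

We write $\tilde x=(x,1)\in\RR^{d+1}$.

\medskip\noindent{\bf Definition} (Tail index). The distribution $q$ has \emph{two-sided tails of index $\alpha$} if, for some $c,C>0$,
\[
q(|x|>t)\le Ct^{-\alpha}\quad(t>0),\qquad q\ge c\,\mathrm{Law}(A+TV).
\]
Here $A,T,V$ are independent, $A$ is uniform on a ball, $T$ has density proportional to $(1+|t|)^{-1-\alpha}$ on $\RR$, and $V$ is a random unit vector whose support spans $\RR^d$.

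\medskip
If $V$ is uniform on the sphere, then $A+TV$ has density at most $C(1+|x|)^{-d-\alpha}$. Hence the multivariate Student distribution with $\alpha$ degrees of freedom is an example. Independent Student coordinates give another, with $V$ a random coordinate vector.

\medskip\noindent{\bf Definition} (Gap exponent). For a unit vector $\omega\in\RR^{d+1}$ and $0<t<1$, let $\mathrm{Band}(\omega,t)=\{x:|\omega\cdot\tilde x|\le t|\tilde x|\}$. With $\log0=-\infty$, put
\[
m(t)=\inf_{|\omega|=1}\int_{\mathrm{Band}(\omega,t)}\min\{1,t^2|\tilde x|^2\}\,dq(x),\qquad
\gamma=\liminf_{t\to0}\frac{\log m(t)}{\log t}.
\]

The exponent $\gamma$ is large when little mass lies near some hyperplane, possibly the hyperplane at infinity. The choice $\omega=(0,\dots,0,1)$ gives
\begin{equation}\label{eq:infty}
m(t)\le q(|\tilde x|\ge1/t).
\end{equation}
So $\gamma=\infty$ if all moments of $q$ are finite. The choice $\omega\propto(1,\dots,1)$ shows that $\gamma=\infty$ for nonnegative inputs as well.

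Finally, $q$ has \emph{bounded marginal densities} if $q(\dist(x,\Pi)\le t)\le Ct$ for all affine hyperplanes $\Pi$ and all $t>0$. Gaussian distributions and both Student examples have this property.

\subsection{Main Theorem}

Put $\lambda_1=\lambda_0+(d+1)H_3^*/2$. This number depends only on the data-generating network.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume that $q$ has two-sided tails of index $\alpha>2$, and that the Jacobian $Df^*(x)$ has rank at least $k\ge1$ for Lebesgue almost every $x$. Then, for every learning machine,
\[
\min\Bigl\{\frac k2,\frac d3,\frac d\alpha\Bigr\}H_2\le\underline\lambda\le\lambda\le
\lambda_1+\min\Bigl\{\frac{H_3^*}2,\frac d3,\frac d\alpha\Bigr\}(H_2-H_2^*).
\]
The two slopes are equal if $k=H_3^*$ or $k\ge2d/\max\{3,\alpha\}$.
\end{theorem}

\begin{theorem}[General inputs]\label{thm:gap}
Every $q$ of finite variance satisfies $\gamma\ge3$ and
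\begin{equation}\label{eq:upper}
\lambda\le\lambda_1+\min\Bigl\{\frac{H_3^*}2,\frac d\gamma\Bigr\}(H_2-H_2^*).
\end{equation}
If $q$ has bounded marginal densities and $Df^*\ne0$ Lebesgue almost everywhere, then
\begin{equation}\label{eq:lower}
\lambda\ge\frac{H_2}{3\gamma+4}.
\end{equation}
Under these two assumptions, $\lambda$ is bounded over all learning machines if and only if $\gamma=\infty$.
\end{theorem}

\begin{corollary}\label{cor:best}
Fix $d$ and $H_3^*$. The least $\rho$ such that $\lambda-\rho H_2$ is bounded above over all learning machines, for each data-generating network with these widths and each $q$ of finite variance, is $\min\{H_3^*/2,d/3\}$.
\end{corollary}

The rank $k$ in Theorem \ref{thm:main} is at most the number of outputs. One might therefore hope to replace $H_3^*$ in \eqref{eq:NW} by the number of outputs. The next example rules this out.

\begin{theorem}[Single output]\label{thm:scalar}
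Let
\begin{equation}\label{eq:example}
f^*(x)=\sum_{i=1}^k\max\{0,x_{2i-1},x_{2i}\},
\end{equation}
which is a network with widths $(d,3k,k,1)$. Let $q$ be the multivariate Student distribution with $\alpha>2$ degrees of freedom, and let $d\ge k(6k+2\alpha+8)$. Then, for every learning machine,
\[
\frac k2(H_2-4)\le\underline\lambda\le\lambda\le\lambda_0+\frac k2(H_2-3k).
\]
\end{theorem}

The stated widths come from the identity $\max\{0,a,b\}=\sigma(\sigma(a-b)+\sigma(b)-\sigma(-b))$.

\section{Lemmas}

\noindent{\bf Notation}. Put $H=H_2$. Let $\omega_u\in\RR^{d+1}$ be the weights and the bias of unit $u$ in the first hidden layer, and write $h_u(x)=\sigma(\omega_u\cdot\tilde x)$ and $h=(h_1,\dots,h_H)^\top$. We split the parameter as $\theta=(\omega_1,\dots,\omega_H,W,\theta')$, where $W=w^{(3)}$, and ignore the null set on which some $\omega_u$ is zero.

An activation pattern records which units have a positive input. If $\pi$ is the pattern of the learning machine at $x$, then
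\begin{equation}\label{eq:pattern}
f_\theta(x)=B_\pi Wh(x)+c_\pi,
\end{equation}
where the matrix $B_\pi$ and the vector $c_\pi$ depend only on $\pi$ and $\theta'$. The inputs with a given pattern form a convex set.

For $R\ge2$ and $0<\eps<1$, define
\[
\Delta(\theta)^2=\int\min\{1,|f_\theta-f^*|^2\}\,dq,\qquad
\Theta(\eps,R)=\{\theta:|\theta|\le R,\ \Delta(\theta)\le\eps\}.
\]
The positive constants $c,C$ may change from line to line. They may depend on $q$, $\varphi$, $f^*$ and the architecture, but not on $n,\eps,R$ or $\theta$. Since $R\ge2$, constant factors can be absorbed in $R^C$.

We shall twice use the following elementary bound. If $\Lambda$ is a surjective linear map from the space of matrices $W$ to a Euclidean space, then
\begin{equation}\label{eq:linear}
\Vol\{W:|W|\le R,\ \Lambda W\in E\}\le R^C\det(\Lambda\Lambda^\top)^{-1/2}\Vol(E).
\end{equation}

The first lemma reduces lower bounds to volume estimates. Its proof is a standard likelihood ratio argument; compare \cite{WS}.

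\begin{lemma}\label{lem:volume}
Let $\kappa>0$. If $\Vol\Theta(\eps,R)\le R^C\eps^{2\kappa}$ for all $R$ and $\eps$, then $\underline\lambda\ge\kappa$. If this holds for all $R$ and for a sequence $\eps\to0$, then $\lambda\ge\kappa$.
\end{lemma}

\begin{proof}
Fix a small $\nu>0$. Take $R=n^\nu$ and $\eps\in[n^{\nu-1/2},2n^{\nu-1/2}]$. In the second case this is possible along a sequence of $n$. Gaussian integration gives
\[
\EE[L_n(\theta)^{1/2}]=\Bigl(\int e^{-|f_\theta-f^*|^2/8}dq\Bigr)^n\le e^{-cn\Delta(\theta)^2}.
\]
With probability tending to one, all inputs and noise vectors have norm at most $n$, and then $\log L_n$ is $n^C$-Lipschitz on $|\theta|\le R$. The set $\Theta_1=\{|\theta|\le R,\ \Delta(\theta)>\eps\}$ has an $n^{-C}$-net with polynomially many points. Markov's inequality and a union bound give $\sup_{\Theta_1}L_n\le n^{-\kappa}$ with probability tending to one.

Since $\varphi$ is bounded and has all moments, the complement of $\Theta_1$ has prior mass at most $n^{-\kappa+C\nu}$ for large $n$, with $C$ independent of $\nu$. As $\EE[L_n(\theta)]=1$, Markov's inequality gives $\int L_n\varphi\le n^{-\kappa+(C+1)\nu}$ with probability tending to one. The positive part of $\log\int L_n\varphi$ has mean at most one. Apply \eqref{eq:F}, and let first $n\to\infty$ and then $\nu\to0$.
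\end{proof}

The next lemma is the construction of \cite{NW}, with the redundant units of the first hidden layer left free. For $u>H_2^*$, let $v_u\in\RR^{H_3^*}$ be the weights from unit $u$ to the first $H_3^*$ units of layer 3.

\begin{lemma}\label{lem:NW}
There is a set of values for the parameters other than $(\omega_u,v_u)_{u>H_2^*}$, bounded uniformly in $\eps$ and of volume at least $c\eps^{2\lambda_0}$, on which
\[
|f_\theta(x)-f^*(x)|\le C\eps|\tilde x|+C\Bigl|\sum_{u>H_2^*}v_uh_u(x)\Bigr|.
\]
\end{lemma}

\begin{proof}
Retain $H_l^*$ units in each hidden layer $l<N^*$, and $H^*_{N^*-1}$ units in each later hidden layer. Give the other units of layers $3,\dots,N-1$ incoming weights and biases in $[-2,-1]$. Their inputs are nonnegative, so their outputs vanish. Their weights to retained units and to output units may range over $[0,1]$.

In layers $l<N^*$, choose the retained weights and biases within $\eps$ of the true ones. In layers $N^*\le l<N$, choose the retained weights nonnegative and in a fixed small neighborhood of the identity, and the biases in $[0,1]$. On nonnegative vectors these layers compose to an affine map $P$ whose inverse has bounded coefficients. Choose the affine map of the output layer so that its composition with $P$ is within $\eps$ of the true one.

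Exactly $2\lambda_0$ coordinates have been confined to intervals of length comparable to $\eps$. The inequality follows because $\sigma$ is Lipschitz.
\end{proof}

We now define the test points used in the lower bounds.

\medskip\noindent{\bf Definition} (Probe). Fix $\omega_1,\dots,\omega_u$. A \emph{probe of strength $s>0$} for unit $u$ is a random pair $(\xi,r)\in\RR^d\times(0,1]$ with the following properties.
\begin{itemize}
\item[(P1)] $\EE[r^{-2}\psi(\xi)]\le s^{-2}\int\psi\,dq$ for every measurable $\psi\ge0$.
\item[(P2)] $\PP(|h_u(\xi)-g(\xi)|\ge r)\ge1/4$ for every $g$ in the span of $h_1,\dots,h_{u-1}$.
\item[(P3)] $\PP(\dist(\xi,\Pi)\le ar)\le a$ for every affine hyperplane $\Pi$ and every $a>0$.
\end{itemize}
Property (P1) turns a small average error into a small error at $\xi$. Property (P2) separates unit $u$ from the earlier units. Property (P3) will prevent the later layers from being flat at $\xi$. We assign strength zero to a unit for which no probe is specified.

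\begin{lemma}\label{lem:probe}
Assume that $Df^*$ has rank at least $k\ge1$ almost everywhere. Fix $\omega_1,\dots,\omega_H$ and $\theta'$, and let unit $u$ have strength $s_u$. Then
\[
\Vol\{W:\theta\in\Theta(\eps,R)\}\le R^C\prod_{u=1}^H\min\{1,\eps/s_u\}^k.
\]
\end{lemma}

\begin{proof}
The Jacobian of $f^*$ takes finitely many values, so its $k$th singular value is almost everywhere at least $2\varsigma$ for some $\varsigma>0$. Let $M$ bound the number of joint activation patterns of the two networks. Choose $0<c_1<1/4$ with $4Mc_1/\varsigma\le1/16$, and put $U=\{u:\eps/s_u\le c_1\}$. The factors with $u\notin U$ are at least $c_1^k$, so it suffices to obtain the product over $U$. Draw independent probes $(\xi_u,r_u)$ for $u\in U$.

\emph{Step 1: each probe is likely to give $k$ constraints.} Fix $W$ with $\theta\in\Theta(\eps,R)$. Call $u$ good if
\begin{equation}\label{eq:good}
|f_\theta(\xi_u)-f^*(\xi_u)|\le4r_u\eps/s_u
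\end{equation}
and the matrix $B_\pi$ at $\xi_u$ has $k$th singular value at least $\varsigma/R^2$. The right side of \eqref{eq:good} is less than one. By (P1) and Markov's inequality, \eqref{eq:good} fails with probability at most $1/16$.

Suppose that \eqref{eq:good} holds but $u$ is not good. By (P3), $\xi_u$ lies almost surely in a joint activation region with nonempty interior. On that region the $k$th singular value of $Df_\theta=B_\pi W\,Dh$ is less than $\varsigma$, so $\|Df_\theta-Df^*\|\ge\varsigma$. The component of $f_\theta-f^*$ in a suitable direction is thus an affine function on the region with gradient of norm at least $\varsigma$. By \eqref{eq:good}, $\xi_u$ is within $4c_1r_u/\varsigma$ of its zero hyperplane. There are at most $M$ such hyperplanes, so by (P3) this case has probability at most $1/16$. Hence $u$ is good with probability at least $7/8$.

\emph{Step 2: the probes are likely to give a large determinant.} Build the matrix $\Phi=(h_j(\xi_u))_{u,j\in U}$ one row and one column at a time, in increasing order. Suppose that the matrix built before index $u$ is invertible. Let $g$ be the combination of its features that agrees with $h_u$ at its points. Adding index $u$ multiplies the determinant by $h_u(\xi_u)-g(\xi_u)$. By (P2) and Step 1, with conditional probability at least $1/8$, this factor has modulus at least $r_u$ and $u$ is good. So with probability at least $8^{-H}$, every $u\in U$ is good and
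\begin{equation}\label{eq:det}
|\det\Phi|\ge\prod_{u\in U}r_u.
\end{equation}

\emph{Step 3: volume for fixed probes.} Now fix probes satisfying \eqref{eq:det}, and consider all $W$ with $|W|\le R$ for which every $u\in U$ is good. There are boundedly many choices of patterns at the points $\xi_u$; fix one. Let $e_{u1},\dots,e_{uk}$ be orthonormal right singular vectors for the $k$ largest singular values of the matrix $B_\pi$ at $\xi_u$. By \eqref{eq:pattern} and \eqref{eq:good}, each number $e_{ui}^\top Wh(\xi_u)$ lies in a fixed interval of length $R^Cr_u\eps/s_u$.

Let $\Lambda$ be the linear map formed by these functionals. Let $h_u^\perp$ be the component of $h(\xi_u)$ orthogonal to the earlier vectors $h(\xi_j)$. The tensor $e_{ui}\otimes h_u^\perp$ is orthogonal to all functionals preceding $e_{ui}\otimes h(\xi_u)$, and has inner product $|h_u^\perp|^2$ with that one. Gram--Schmidt orthogonalization and the Cauchy--Binet formula give
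\[
\det(\Lambda\Lambda^\top)^{1/2}\ge\prod_{u\in U}|h_u^\perp|^k\ge|\det\Phi|^k\ge\prod_{u\in U}r_u^k.
\]
By \eqref{eq:linear}, these $W$ have volume at most $R^C\prod_{u\in U}(\eps/s_u)^k$. Step 2 and Fubini's theorem complete the proof.
\end{proof}

The next two lemmas construct probes.

\begin{lemma}\label{lem:tail}
Let $q$ have two-sided tails of index $\alpha$. Put $\bar\alpha=\max\{3,\alpha\}$ and fix $0<\rho<d/\bar\alpha$. There are probes with strengths $s_u=s_u(\omega_1,\dots,\omega_u)$ such that, for all $\omega_1,\dots,\omega_{u-1}$,
\[
\int_{|\omega_u|\le R}s_u^{-2\rho}\,d\omega_u\le R^C.
\]
\end{lemma}

\begin{proof}
Write $\omega=(w,b)=\omega_u/|\omega_u|$, and take $A,T,V$ from the definition of the tail index. On the line $x=A+tV$,
\[
\omega_j\cdot\tilde x=(\omega_j\cdot\tilde A)(1-tz_j),\qquad
z_j=-\frac{\omega_j\cdot(V,0)}{\omega_j\cdot\tilde A}.
\]
Thus unit $j$ has its kink at $t=1/z_j$. Put $z_0=0$. Choose $0<c_0\le1$ so that $\PP(|\omega\cdot\tilde A|\ge c_0)\ge1/2$ for all unit vectors $\omega$. For $0<\delta\le1$, let
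\[
\mathcal E_\delta=\bigl\{|\omega\cdot\tilde A|\ge c_0,\ \ |z_u-z_j|\ge\delta\text{ for }0\le j<u\bigr\}.
\]

\emph{Step 1: most directions $\omega$ have an isolated kink.} Let $V_1,\dots,V_d$ be independent copies of $V$. Since the support of $V$ spans $\RR^d$, there are $c,p_0>0$ with $\PP(|\det(V_1,\dots,V_d)|\ge c)\ge4dp_0$. Suppose that $\PP(\mathcal E_\delta)<p_0$. Then, with probability at least $dp_0$, this determinant bound holds, $|\omega\cdot\tilde A|\ge c_0$, and $\mathcal E_\delta$ fails for all $d$ pairs $(A,V_i)$.

In that case $y=w/(\omega\cdot\tilde A)$ has each coordinate $y\cdot V_i$ within $\delta$ of one of $u$ numbers that do not depend on $\omega$. For fixed $A,V_1,\dots,V_d$, such $y$ have volume at most $C\delta^d$. Up to sign, $\omega$ is the normalization of $(y,1-y\cdot A)$, which is a Lipschitz function of $y$. By Fubini's theorem,
\begin{equation}\label{eq:sphere}
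\{\omega:\PP(\mathcal E_\delta)<p_0\}\text{ has spherical measure at most }C\delta^d.
\end{equation}

\emph{Step 2: an isolated kink gives a probe.} Suppose that $\PP(\mathcal E_\delta)\ge p_0$, and condition $(A,V)$ on $\mathcal E_\delta$. Put
\[
\zeta=|w\cdot V|\in[c_0\delta,1],\qquad r_0=\frac{c_0^2\delta}{4\zeta}\le\frac{c_0}{4}.
\]
Choose $\xi=A+tV$ so that $\tau=\omega\cdot\tilde\xi$ is uniform on $[-r_0,r_0]$. Then $t$ is uniform on an interval $I$ of length $2r_0/\zeta$. On $I$ we have $|1-tz_u|\le r_0/c_0\le1/4$. Since $c\zeta\le|z_u|\le\zeta/c_0$, it follows that
\[
|t|\le C/\zeta,\qquad |1/t-z_u|\le\delta/3.
\]
The second inequality shows that no earlier unit has a kink in $I$.

Hence every $g$ in (P2) is affine in $\tau$. On one half of $[-r_0,r_0]$, the function $h_u-g=|\omega_u|\sigma(\tau)-g$ has slope of modulus at least $|\omega_u|/2$. Therefore
\begin{equation}\label{eq:P2}
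\PP\bigl(|h_u(\xi)-g(\xi)|\ge|\omega_u|r_0/8\bigr)\ge1/4.
\end{equation}
The density of $T$ on $I$ is at least $c\zeta^{1+\alpha}$, and that of $t$ is $\zeta/(2r_0)$. Since $r_0^3\zeta^\alpha=c\delta^3\zeta^{\alpha-3}\ge c\delta^{\bar\alpha}$, we obtain
\begin{equation}\label{eq:P1}
\EE[r_0^{-2}\psi(\xi)]\le C\delta^{-\bar\alpha}\int\psi\,dq.
\end{equation}

For a unit vector $e$, put $\mu=(e\cdot V)/(w\cdot V)$. Then
\[
e\cdot\xi=(e-\mu w)\cdot A+\mu\tau-\mu b,
\]
and either $|\mu|\ge1/2$ or $|e-\mu w|\ge1/2$. Remove the conditioning at the cost of a factor $1/p_0$, keeping only the restriction $\zeta\ge c_0\delta$. Given $V$, the variables $A$ and $\tau$ are then independent and uniform, so $e\cdot\xi$ has density at most $C/r_0$. Thus
\begin{equation}\label{eq:P3}
\PP(\dist(\xi,\Pi)\le ar_0)\le Ca.
\end{equation}
By \eqref{eq:P2}--\eqref{eq:P3}, the choice $r=c\min\{1,|\omega_u|\}r_0$ gives a probe of strength $c\min\{1,|\omega_u|\}\delta^{\bar\alpha/2}$.

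Finally, use the largest $\delta\in\{1,1/2,1/4,\dots\}$ with $\PP(\mathcal E_\delta)\ge p_0$, and integrate in polar coordinates. The angular integral is uniformly bounded by \eqref{eq:sphere}, because $\bar\alpha\rho<d$. The radial integral converges at zero because $2\rho<d+1$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $q$ have bounded marginal densities, and let $0<t<1$ with $m(t)>0$. Fix $\omega_1,\dots,\omega_{u-1}$. For all $|\omega_u|\le R$ outside a set of volume $R^Ct$, unit $u$ has a probe of strength $c\,t\,m(t)^{3/2}$. The constants do not depend on $t$.
\end{lemma}

\begin{proof}
The signs of the earlier units divide $\RR^d$ into at most $2^H$ cells. Put $p=m(t)/((d+1)2^H)$. For each assignment of a sign $\iota_\Gamma$ to every cell $\Gamma$, consider the class of vectors $|\omega|\le R$ satisfying
\[
q\bigl(\Gamma\cap\{\iota_\Gamma\,\omega\cdot\tilde x<0\}\bigr)<p\qquad\text{for all }\Gamma.
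\]

Let the rows of $\Omega$ be $d+1$ linearly independent vectors from one class, and let $\omega^+$ be their sum. Outside a set of mass less than $m(t)$, no two entries of $\Omega\tilde x$ have opposite signs. The set $\mathrm{Band}(\omega^+/|\omega^+|,t)$ has mass at least $m(t)$, so it contains such a point $x$. At that point
\[
|\Omega\tilde x|\le|\omega^+\cdot\tilde x|\le(d+1)Rt|\tilde x|.
\]
Hence $|\det\Omega|\le R^Ct$. Choose $\Omega$ with $|\det\Omega|$ at least half of its supremum. By Cramer's rule, every vector in the class is a combination of the rows of $\Omega$ with coefficients in $[-2,2]$. So the class has volume at most $R^Ct$. A class that does not span $\RR^{d+1}$ has volume zero.

Discard these boundedly many classes, and also all $\omega_u=(w,b)$ with $|w|<t$. For each remaining $\omega_u$, some cell has mass at least $p$ on both sides of the hyperplane $\omega_u\cdot\tilde x=0$. Choose one of the two parts by a fair coin, and draw $\xi$ from $q$ conditioned on it. Put $r=ctp$.

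Each of the two conditional laws is at most $q/p$. This gives (P1) with $s=r\sqrt p$, and (P3) if $c$ is small. Every $g$ in (P2) is affine on the cell, so on one of the two parts $h_u-g$ is affine with gradient of norm at least $t/2$. On that part, $|h_u-g|<r$ has conditional probability at most $Cr/(tp)\le1/2$. This proves (P2).
\end{proof}

The remaining lemmas concern the target \eqref{eq:example}. Each $B_\pi$ is now a row vector, so a test point gives only one constraint. We first show that $k$ independent rows must occur near each point where $x_1=\dots=x_{2k}=0$. The starting point is the fact, due to Mukherjee and Basu \cite{MB}, that $\max\{0,a,b\}$ is not a network with one hidden layer. Its local form is also used in \cite{Safran}.

\begin{lemma}\label{lem:rank}
Regard \eqref{eq:example} as a function on $\RR^{2k+1}$. Let $g$ be a vector-valued function whose components are linear combinations of affine functions and ReLU units. Suppose that $Df^*(x)=\beta(x)Dg(x)$ for almost all $x$ near the origin, where the rows $\beta(x)$ lie in a linear space $\mathcal A_0$. Then $\dim\mathcal A_0\ge k$.
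\end{lemma}

\begin{proof}
We construct affine spaces $\mathcal A_0\supsetneq\dots\supsetneq\mathcal A_k$ and points $x^0=0,x^1,\dots,x^k$. The point $x^i$ will vanish outside the first $i$ pairs of coordinates, and $\beta(x)\in\mathcal A_i$ will hold for almost all $x$ near $x^i$. In particular $\mathcal A_k$ will be nonempty, which proves the lemma.

Given $x^{i-1}$, choose $\beta_0\in\mathcal A_{i-1}$ and vary only the $i$th pair $\zeta\in\RR^2$. Since $\sigma(s)=(s+|s|)/2$, the function $\beta_0g$ is the sum of an affine and an even function near $\zeta=0$. The positively homogeneous function $\max\{0,\zeta_1,\zeta_2\}$ is not of this form, because its odd part equals $1/2$ at each of $(1,0)$, $(0,1)$ and $(1,1)$. So $\beta_0D_\zeta g\ne D_\zeta f^*$ on open sets arbitrarily close to $\zeta=0$.

Choose $x^i$ in such a set and close to $x^{i-1}$. Avoid the finitely many lines on which the maximum, or a unit depending on $\zeta$, has a kink. Then $D_\zeta g$ and $D_\zeta f^*$ are constant in a full neighborhood of $x^i$. Almost everywhere in this neighborhood, $\beta(x)$ satisfies the fixed affine equation $\beta D_\zeta g=D_\zeta f^*$, which $\beta_0$ violates. Let $\mathcal A_i$ be the set of its solutions in $\mathcal A_{i-1}$.
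\end{proof}

Write $x=(z,y)\in\RR^{2k}\times\RR^{d'}$, where $d'=d-2k$.

\begin{lemma}\label{lem:robust}
There is $C_0$ such that the following holds with $\eta=R^{-C_0}$. Let $|\theta|\le R$, let $\ell$ be a line in $\RR^{d'}$, and let $\mathcal B$ be a ball of radius $\varrho$ in $\RR^{2k}\times\ell$ whose center has $z=0$. If $|f_\theta-f^*|\le\eta\varrho$ on $\mathcal B$, then $\mathcal B$ contains $k$ balls of radius $\eta\varrho$ such that
\begin{itemize}
\item[(i)] on each of them $f^*$ is affine and the pattern $\pi$ is constant;
\item[(ii)] the matrix of the corresponding rows $B_\pi$ has $k$th singular value at least $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale $\mathcal B$ to the unit ball of $\RR^{2k+1}$ and divide all activations by $\varrho$. This preserves $f^*$ and the rows $B_\pi$. It therefore suffices to treat networks on this unit ball whose weights have norm at most $R$ and whose biases are arbitrary.

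We first show that some $\eta>0$ works for each fixed $R$. Otherwise, take counterexamples with $\eta\to0$. Pass to a subsequence along which the weights converge and the biases of the first hidden layer converge in $[-\infty,\infty]$. Then $W(h(x)-h(0))$ converges uniformly to a function $g$ as in Lemma \ref{lem:rank}. We may also assume that the closure of each activation region in the ball is either always empty or converges in the Hausdorff metric.

The limit regions cover the ball. By convexity, a compact subset of the interior of a limit region eventually lies in the corresponding activation region. On that interior, $f^*$ is therefore affine, and \eqref{eq:pattern} gives $Df^*=B_\pi Dg$ with the limit row $B_\pi$. By Lemma \ref{lem:rank}, there are $k$ such regions with linearly independent rows. Thus (i) and (ii) hold late in the sequence, which is a contradiction.

The assertion remains true when $\eta$ or $R$ is decreased. It is a first-order statement about real numbers, so by the Tarski--Seidenberg theorem the supremum $\eta(R)$ of the valid $\eta\le1$ is a positive semialgebraic function. Every semialgebraic function on a half-line is bounded by a power of $R$ for large $R$ \cite[Proposition 2.6.1]{BCR}. Apply this to $1/\eta(R)$, and enlarge the exponent to cover all $R\ge2$.
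\end{proof}

\begin{lemma}\label{lem:scalar}
Under the assumptions of Theorem \ref{thm:scalar}, if $H\ge5$, then $\Vol\Theta(\eps,R)\le R^C\eps^{k(H-4)}$.
\end{lemma}

\begin{proof}
Let $\bar\omega_u\in\RR^{d'+1}$ be $\omega_u$ without its weights on $z$, and put $\bar\omega_0=(0,\dots,0,1)$. For $1\le u\le H$, define
\[
\tau_u=\min\{1,|\bar\omega_u|\},\qquad
\delta_u=\min_{0\le j\le H,\ j\ne u}\sin\angle(\bar\omega_u,\bar\omega_j).
\]
These numbers are positive almost everywhere. Put $p=2k+2+\alpha/2$. In Steps 1--4 we fix all parameters except $W$ and prove
\begin{equation}\label{eq:section}
\Vol\{W:\theta\in\Theta(\eps,R)\}\le R^C\eps^{k(H-4)}\prod_{u=1}^H(\delta_u\tau_u^3)^{-pk}.
\end{equation}

\emph{Step 1: a random line.} Let $A$ and $V$ be independent and uniform on the unit ball and the unit sphere of $\RR^{d'}$. On the line $x=(0,A+tV)$, write $h_u=\sigma(a_ut+b_u)$, and put $(a_0,b_0)=(0,1)$. The number $a_ub_j-a_jb_u$ is the value of the two-form $\bar\omega_u\wedge\bar\omega_j$ at $((V,0),(A,1))$. A nonzero two-form vanishes there with probability zero. By compactness of the unit sphere of two-forms, with probability at least $1/2$,
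\begin{equation}\label{eq:line}
|a_ub_j-a_jb_u|\ge c\,\delta_u|\bar\omega_u||\bar\omega_j|\qquad(u\ge1,\ j\ne u).
\end{equation}
The Student density is at least $c(1+|y|)^{-d'-\alpha-2k}$ for $|z|\le1$. Hence, for each $W$ with $\theta\in\Theta(\eps,R)$, Markov's inequality gives, with probability at least $3/4$,
\begin{equation}\label{eq:slice}
\int_\RR\int_{|z|\le1}\frac{\min\{1,|f_\theta-f^*|^2(z,A+tV)\}}{(1+|t|)^{1+\alpha+2k}}\,dz\,dt\le C\eps^2.
\end{equation}
By Fubini's theorem, it suffices to fix a line satisfying \eqref{eq:line} and to bound the volume of the $W$ with $|\theta|\le R$ that satisfy \eqref{eq:slice}.

\emph{Step 2: a dual basis.} By \eqref{eq:line}, the kinks $t_u=-b_u/a_u$ are distinct and $|t_u|\le C/\delta_u$. Put $x_u=(0,A+t_uV)$. Discard the leftmost and the rightmost kink. For every other $u$, let $u^-$ and $u^+$ be its neighbors on the line, and put $\mu_u=\delta_u\tau_{u^-}\tau_u\tau_{u^+}$. The hat function
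\[
\sum_{j\in\{u^-,u^+\}}\frac{|t-t_j|-|t-t_u|}{2|t_u-t_j|}
\]
equals one at $t_u$ and zero at all other kinks. We have $|t_u-t_j|=|a_ub_j-a_jb_u|/|a_ua_j|$ and $|s|=2\sigma(s)-s$. So \eqref{eq:line} lets us write this function as $\chi_u\cdot h-\ell_u(t)$, where $|\chi_u|\le C/\mu_u$ and $\ell_u$ is affine.

The functions $\mu_u\ell_u$ lie in a plane. Choose two of them such that all the others are combinations of these two with coefficients in $[-1,1]$. To do so, maximize the absolute determinant, or the norm if they are all proportional. Subtract the corresponding combinations from the vectors $\mu_u\chi_u$, and discard the two chosen indices. We are left with a set $U_0$ of $H-4$ indices and new vectors $\chi_u$ satisfying
\begin{equation}\label{eq:dual}
|\chi_u|\le C/\mu_u,\qquad \chi_u\cdot h(x_j)=\mathbf 1_{u=j}\qquad(u,j\in U_0).
\end{equation}

\emph{Step 3: $k$ constraints near each kink.} Let $\mathcal B_u$ be the ball about $x_u$ in $\RR^{2k}\times(A+\RR V)$ of radius $\varrho_u=R^{-C_1}\mu_u$. The constant $C_1$ is fixed in Step 4 in terms of $C_0$. Put $\eps_u=\eps\mu_u^{-p}$. By \eqref{eq:slice}, the root mean square of $\min\{1,|f_\theta-f^*|\}$ on $\mathcal B_u$ is at most
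\[
C\eps\,\delta_u^{-(1+\alpha+2k)/2}\varrho_u^{-(2k+1)/2}\le R^C\eps_u\mu_u.
\]
Let $U=\{u\in U_0:\eps_u\le R^{-C_2}\}$. The function $f_\theta-f^*$ is $R^C$-Lipschitz, so an error larger than $\eta\varrho_u$ at one point would force this root mean square to be at least $R^{-C}\varrho_u$. If $C_2$ is large enough in terms of $C_0$ and $C_1$, Lemma \ref{lem:robust} therefore applies to $\mathcal B_u$ for all $u\in U$.

On each of the $k$ small balls given by that lemma, the error is affine and of modulus at most one. Its supremum there is thus at most $R^C\eps_u\mu_u$. Each small ball contains a point $x_{ui}$ of a fixed net of $\mathcal B_u$ with $R^C$ points. So, for one of at most $R^C$ choices of net points and patterns, each of the numbers
\[
(\Lambda W)_{ui}=\mu_u^{-1}B_{ui}Wh(x_{ui}),\qquad u\in U,\ 1\le i\le k,
\]
lies in a fixed interval of length $R^C\eps_u$. Here the matrix $B_u$ with rows $B_{ui}$ has a right inverse $B_u^+$ of norm at most $1/\eta$.

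\emph{Step 4: independence of the constraints.} For $v=(v_u)_{u\in U}$ with $v_u\in\RR^k$, put
\[
\Psi v=\sum_{u\in U}\mu_uB_u^+v_u\chi_u^\top.
\]
By \eqref{eq:dual}, $\|\Psi\|\le C/\eta$, and $\Lambda\Psi$ would be the identity if each $x_{ui}$ were replaced by $x_u$. This replacement changes $\Lambda$ by at most $CR^{N+1-C_1}$ in norm. Choose $C_1$ so large that $\|\Lambda\Psi-I\|\le1/2$. Then $\Lambda$ has a right inverse of norm at most $R^C$, and \eqref{eq:linear} bounds the volume by
\[
R^C\prod_{u\in U}\eps_u^k\le R^C\prod_{u\in U_0}\eps_u^k.
\]
Each $\tau_j$ occurs in at most three of the $\mu_u$. This proves \eqref{eq:section}.

\emph{Step 5: integration over the first hidden layer.} The assumption on $d$ gives $d'\ge3pk$. Use polar coordinates for the $\bar\omega_u$. The radial integrals in \eqref{eq:section} converge at zero because $3pk<d'+1$.

For the angular integral, join each $u\ge1$ to the index attaining $\delta_u$. Almost everywhere the pairwise sines are distinct. The resulting graph is then a forest, since the sines would decrease strictly around any cycle of length at least three. Each edge accounts for at most two of the $\delta_u$. For each of the finitely many forests, integrate out the leaves other than the vertex $0$ one at a time. Each step contributes at most the integral of $(\sin\angle)^{-2pk}$ over the $d'$-dimensional sphere, which is finite because $2pk<d'$. The remaining parameters contribute a factor $R^C$.
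\end{proof}

\section{Proof of Main Theorem}

We begin with Theorem \ref{thm:gap}, which supplies the upper bounds.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
If $\omega$ is uniform on the unit sphere, a given point lies in $\mathrm{Band}(\omega,t)$ with probability at most $Ct$. Hence $m(t)\le Ct^3\int|\tilde x|^2dq$, and $\gamma\ge3$.

Let $E$ be a bounded set of parameters with positive volume, which may depend on $X_1,\dots,X_n$. Restrict the integral in \eqref{eq:F} to $E$, apply Jensen's inequality, and average over the noise. This gives
\begin{equation}\label{eq:jensen}
\EE[F_n]-nS\le\EE\Bigl[-\log\int_E\varphi+\frac12\sup_{\theta\in E}\sum_{i=1}^n|f_\theta(X_i)-f^*(X_i)|^2\Bigr].
\end{equation}
Put $\eps=n^{-1/2}$ and $J=H_2-H_2^*$. We complete the set of Lemma \ref{lem:NW} in two ways.

For the first set $E_1$, take $|\omega_u|\le1$ and $|v_u|\le\eps$ for $u>H_2^*$. The error is at most $C\eps|\tilde x|$, and the volume is at least $c\eps^{2\lambda_0+H_3^*J}$. Then \eqref{eq:jensen} gives the known bound \eqref{eq:NW}.

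For the second set $E_2$, fix $0<\gamma_1<\gamma_2<\gamma$ and put $t=n^{-1/\gamma_1}$. For large $n$ there is a unit vector $\omega$ with
\begin{equation}\label{eq:band}
\int_{\mathrm{Band}(\omega,t)}\min\{1,t^2|\tilde x|^2\}\,dq\le t^{\gamma_2}.
\end{equation}
For $u>H_2^*$, let the component of $\omega_u$ along $\omega$ lie in $[1,2]$, and let its orthogonal component have norm at most $t$. Given these vectors, choose $|v_u|\le1$ with $\|\sum_uv_u\omega_u^\top\|\le\eps$. This restricts a linear map of bounded norm and of rank at most $(d+1)H_3^*$, so
\[
\Vol(E_2)\ge c\,t^{dJ}\eps^{2\lambda_0+(d+1)H_3^*}=c\,n^{-\lambda_1-dJ/\gamma_1}.
\]
Outside the band, all the numbers $\omega_u\cdot\tilde x$ have the same sign, so $|\sum_uv_uh_u(x)|\le\eps|\tilde x|$. Inside the band, the sum has norm at most $Ct|\tilde x|$.

Use $E=E_2$ unless some $X_i$ in the band has $t|\tilde X_i|>1$, and in that case use $E=E_1$. By \eqref{eq:band}, the exceptional case has probability at most $n^{1-\gamma_2/\gamma_1}$. By the same inequality, the error term in \eqref{eq:jensen} has bounded mean. Thus $\lambda\le\lambda_1+dJ/\gamma_1$. Letting $\gamma_1\to\gamma$ and using \eqref{eq:NW} proves \eqref{eq:upper}.

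For \eqref{eq:lower}, we may assume $\gamma<\infty$. Fix $\gamma'>\gamma$. Along a sequence $t\to0$ we have $m(t)\ge t^{\gamma'}$. Put $\eps=t^{2+3\gamma'/2}$. The probes of Lemma \ref{lem:gap} satisfy
\[
\int_{|\omega_u|\le R}\min\{1,\eps/s_u\}\,d\omega_u\le R^Ct
\]
for all $\omega_1,\dots,\omega_{u-1}$. Apply Lemma \ref{lem:probe} with $k=1$, and integrate over $\omega_H,\dots,\omega_1$ in this order and then over $\theta'$. We obtain
\[
\Vol\Theta(\eps,R)\le R^Ct^H=R^C\eps^{2H/(3\gamma'+4)}.
\]
Apply Lemma \ref{lem:volume} and let $\gamma'\to\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:infty} and Theorem \ref{thm:gap}, $\gamma\ge\max\{3,\alpha\}$. The upper bound follows from \eqref{eq:upper}.

Let $0<\rho<\min\{k/2,d/3,d/\alpha\}$. Then $\min\{1,\eps/s_u\}^k\le(\eps/s_u)^{2\rho}$. Insert the probes of Lemma \ref{lem:tail} into Lemma \ref{lem:probe}, and integrate over $\omega_H,\dots,\omega_1$ and $\theta'$. This gives $\Vol\Theta(\eps,R)\le R^C\eps^{2\rho H}$. By Lemma \ref{lem:volume}, $\underline\lambda\ge\rho H$ for every such $\rho$.
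\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:best}]
The stated slope is valid by Theorem \ref{thm:gap}. Conversely, put $k=\min\{d,H_3^*\}$ and $f^*(x)=(|x_1|,\dots,|x_k|)$. This is a network with widths $(d,2k,H_3^*,k)$, and its Jacobian has rank $k$ almost everywhere. For Student inputs with $\alpha=3$, Theorem \ref{thm:main} gives the lower slope $\min\{k/2,d/3\}=\min\{H_3^*/2,d/3\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
The upper bound is \eqref{eq:NW}. The lower bound is trivial for $H_2\le4$, and otherwise follows from Lemmas \ref{lem:scalar} and \ref{lem:volume}.
\end{proof}

\section{Discussion}

We comment on three aspects of the results.

\subsection{Three Ways to Remove a Redundant Unit}

Firstly, each term of the minimum in Theorem \ref{thm:main} corresponds to a way of making a unit harmless. Its outgoing weights can be made of size $n^{-1/2}$, which costs $H_3^*/2$ and is the method of \cite{NW}. Its hyperplane can be brought within $n^{-1/3}$ of those of other redundant units so that their kinks cancel, which costs $d/3$. Its hyperplane can be moved beyond the largest input, to a distance of order $n^{1/\alpha}$, which costs $d/\alpha$. When the two slopes in the theorem agree, no mixture of these methods and no use of the later layers lowers the cost per unit.

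\subsection{Generalization Error}

Secondly, since $\EE[F_n]-nS=\sum_{j<n}\EE[G_j]$, we have $\limsup n\EE[G_n]\ge\lambda$. If $n\EE[G_n]$ converges, its limit is $\lambda$. In the setting of Theorem \ref{thm:main}, widening the first hidden layer therefore makes the leading coefficient of the generalization error arbitrarily large.

A fixed preprocessing step removes this effect. If $x$ is replaced by $(\sigma(x),\sigma(-x))$, the target is still a network with the same hidden widths, and the inputs become nonnegative. The width-free bound of \cite{NW} then applies.

\subsection{Remaining Cases}

Thirdly, some assumption on the target is needed for linear growth. If $f^*=0$ and $N\ge4$, all hidden layers after the first can be switched off, and $\lambda\le H_N/2$. On the other hand, Theorem \ref{thm:scalar} shows that the Jacobian rank does not always determine the slope. We have not determined the slope for every target and input distribution, nor the additive constant in the cases where the slopes agree.

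\section{Conclusion}

We proved lower bounds on the Bayesian free energy of deep ReLU networks that hold at every depth. They show that the dependence on the first hidden layer in the bound of Nagayasu and Watanabe cannot be removed, and that its best distribution-free slope is $\min\{H_3^*/2,d/3\}$. For power-law inputs and targets of sufficient rank, the exact slope is $\min\{H_3^*/2,d/3,d/\alpha\}$. For nowhere flat targets and inputs with bounded marginal densities, a width-free bound holds exactly when the gap exponent is infinite.

\end{document}
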